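# The Exact Expressive Power of Ensembles and Compositions of Temperature Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembling and composition are the two *Mix-n-Match* strategies for strengthening a post-hoc calibrator. We determine which calibration maps they produce from temperature scaling alone, when both may be used repeatedly. Describe a map by the temperature that it applies to each gap between consecutively ranked logits. With $L\ge3$ classes, a continuous order-preserving map can be approximated on a compact set of tie-free predictions if and only if, at each input, these temperatures are non-decreasing down the ranking. Nothing constrains how they vary between inputs. Thus constant temperatures can simulate every input-dependent temperature, but can never undo label smoothing. With two classes the characterization fails, because different inputs stay coupled at every depth. We also determine the cost in data. Ensemble size is free. For $L\ge3$, the sample complexity at depth $k$ grows as $(\Theta(\log L))^{(L-1)k}$, whereas for $L=2$ it is bounded in $k$.

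## 1. Introduction

Temperature scaling (TS) corrects the confidence of a trained classifier by dividing its logits by one constant (Guo et al., 2017). It needs little data and never changes the predicted class. Its expressive power is limited, however, and there are distributions on which even an oracle temperature calibrates poorly (Chidambaram & Ge, 2024).

Zhang et al. (2020) asked for calibrators that are at once *accuracy-preserving*, *data-efficient* and *expressive*. Their Mix-n-Match strategies build new calibration maps by averaging old ones or by applying one after another. Their parametric method, ensemble temperature scaling (ETS), uses a single average of three temperatures.

Later work gained flexibility from new ingredients. Rahimi et al. (2020) characterized the continuous order-preserving maps and parameterized them by neural networks. Tomani et al. (2022) and Joy et al. (2023) trained a network to predict a temperature for each input. Zhan & Shen (2026) let each input select its own monotone map of the logits. On the theoretical side, Mattei & Loureiro (2026) showed that TS is the only accuracy-preserving *linear* scaler.

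We ask how much of this flexibility is already present in TS: **which maps can be built from constant temperatures by ensembling and composition, and how much data do they need?** We know of no earlier description of this nonlinear class. Our contributions are as follows.

1. For $L\ge3$ we characterize the closure of the class by $L-1$ inequalities at each input. This gives a formula for the largest attainable reduction in squared loss.
2. We prove a general decoupling theorem. For $L\ge3$, in any order-preserving Mix-n-Match class containing TS, whatever can be done at each input separately can be done at all inputs together. This is false for $L=2$.
3. We show that one additional fixed map removes the only obstruction beyond order preservation.
4. We prove a strict depth hierarchy, with upper and lower sample complexity bounds that are exponential in depth and independent of ensemble size.

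Several ideas are borrowed. The necessary condition is an instance of the classical fact that sums and positive powers preserve log-convexity (Kingman, 1961). Patching local approximations by minima goes back to Stone (1948). Minguzzi (2025) builds thresholds by iterating a monotone scalar function, and obtains a Stone–Weierstrass theorem for monotone functions. We make thresholds in a similar way, using the mean-field map of the Potts model (Ellis & Wang, 1990). The additional difficulty here is to *reverse* a threshold without negative weights and without changing the ranking of the classes.

## 2. Definitions and Setup

A classifier outputs a probability vector $Z$ over $L$ classes, and $Y$ is the one-hot label. Put $m=L-1$, and let $\Delta_+$ be the set of probability vectors with positive entries. The squared loss of a calibration map $T$ is $\mathcal R(T)=\mathbb E\|T(Z)-Y\|_2^2$.

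### 2.1. Temperature Networks

TS with inverse temperature $\beta>0$ is the map
$$S_\beta(z)=(z_1^\beta,\dots,z_L^\beta)\Big/\sum_l z_l^\beta .$$

**Definition 2.1 (Temperature network).** Let $\mathcal N_0=\{\mathrm{id}\}$. The class $\mathcal N_{k+1}$ consists of all maps
$$\sum_{j=1}^M w_j\,S_{\beta_j}\circ T_j,\qquad T_j\in\mathcal N_k,\quad \beta_j>0,\quad w_j\ge0,\quad \sum_jw_j=1,$$
with $M$ arbitrary. Members of $\mathcal N_k$ are *temperature networks of depth $k$*, and $\mathcal N=\bigcup_k\mathcal N_k$.

The classes $\mathcal N_k$ are convex and nested, and depths add under composition. So $\mathcal N$ is the smallest class that contains TS and is closed under both strategies. ETS is a limit of depth-one networks, its uniform component corresponding to $\beta\to0$. All temperatures and weights are constants that do not depend on $z$.

Every network commutes with permutations of the classes and preserves their ranking, hence the accuracy. For tie-free positive predictions it therefore suffices to work on
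$$\mathcal O=\{z\in\Delta_+:z_1>z_2>\dots>z_L\}.$$

### 2.2. Rank-wise Temperatures

**Definition 2.2 (Admissible output).** For $z\in\mathcal O$ and $p\in\Delta_+$, the *rank-wise inverse temperatures* are
$$b_i(z,p)=\frac{\log(p_i/p_{i+1})}{\log(z_i/z_{i+1})},\qquad i=1,\dots,m.$$
The set of *admissible outputs* at $z$ is
$$K(z)=\{p\in\Delta_+:\ b_1(z,p)\ge b_2(z,p)\ge\dots\ge b_m(z,p)\ge0\}.$$

Given $z$, the vector $b$ determines $p$. TS makes all $b_i$ equal. A general order-preserving map only makes them non-negative.

We also use the logit gaps to the top class, and the metric of Thompson (1963) on them:
$$\operatorname{gap}(p)_i=\log\frac{p_1}{p_{i+1}},\qquad \rho(z,z')=\max_{1\le i\le m}\left|\log\frac{\operatorname{gap}(z)_i}{\operatorname{gap}(z')_i}\right|\quad(z,z'\in\mathcal O).$$
Every $S_\beta$ is an isometry of $\rho$.

## 3. Characterizing Expressive Power

We first identify a constraint at each input (Sec. 3.1) and show that it is the only one (Sec. 3.2). We then treat two classes (Sec. 3.3) and explain how to remove the constraint (Sec. 3.4).

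### 3.1. An Obstruction at Each Input

**Proposition 3.1.** *For every $T\in\mathcal N$ and $z\in\mathcal O$, we have $T(z)\in K(z)$.*

*Proof.* See Appendix A. ∎

In words, a network never stretches a gap low in the ranking by a larger factor than a gap above it.

### 3.2. No Obstruction across Inputs

All inputs pass through the same temperatures and weights, so one might expect further constraints linking $T(z)$ to $T(z')$. For instance, a sharper input might have to produce a sharper output. With three or more classes, no such constraint exists.

**Theorem 3.2 (Decoupling).** *Let $L\ge3$. Let $\mathcal M$ be a class of continuous maps $\mathcal O\to\mathcal O$ that contains every $S_\beta$ and is closed under convex combinations and composition. Let $D\subset\mathcal O$ be compact and $F:D\to\Delta_+$ continuous. Then $F$ is a uniform limit on $D$ of members of $\mathcal M$ if and only if*
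$$F(z)\in\overline{\{T(z):T\in\mathcal M\}}\qquad\text{for every }z\in D.$$

**Theorem 3.3 (Closure of temperature networks).** *Let $L\ge3$ and let $D\subset\mathcal O$ be compact. A continuous $F:D\to\Delta_+$ is a uniform limit on $D$ of temperature networks if and only if $F(z)\in K(z)$ for every $z\in D$.*

*Proof.* Both theorems are proved in Appendix B. ∎

The proof builds logic gates out of temperatures.

- **Sum and minimum.** Up to rescaling, an ensemble of very hot components adds their logit gaps. An ensemble of very cold components takes their minimum.
- **Threshold.** Mixing with a heavily weighted uniform prediction and then cooling gives $p\mapsto\operatorname{softmax}(\kappa p)$. For $L\ge3$ and suitable $\kappa$, this map has an unstable fixed point, below which its iterates collapse to the uniform prediction.
- **Negation.** Mixing with the one-hot prediction and then heating contracts the mean of the gaps faster than their spread. After enough repetitions, a small increase in all the gaps turns into a *decrease* in the smallest one.

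**Remark.** Ties must be excluded. On vectors $(s,t,\dots,t)$ with $s>t$, both strategies keep $T_1$ increasing in $s$, so these inputs are coupled.

Zhang et al. (2020) rank calibrators by their reduction in squared loss. Theorem 3.3 gives its best possible value. Let $(\bar Z,\bar Y)$ be $(Z,Y)$ with the classes sorted by decreasing $Z$, and let $\bar\pi(z)=\mathbb E[\bar Y\mid\bar Z=z]$.

**Corollary 3.4 (Best attainable gain).** *If $L\ge3$ and the entries of $Z$ are almost surely positive and distinct, then*
$$\sup_{T\in\mathcal N}\big[\mathcal R(\mathrm{id})-\mathcal R(T)\big]=\mathbb E\|\bar Z-\bar\pi(\bar Z)\|_2^2-\mathbb E\operatorname{dist}^2\big(\bar\pi(\bar Z),K(\bar Z)\big),$$
*where $\operatorname{dist}$ is Euclidean distance.*

*Proof.* See Appendix C. ∎

### 3.3. Binary Problems

For $L=2$, admissibility only says that the ranking is kept. Nevertheless, networks are far from arbitrary. Write $\phi_T(x)$ for the output log-odds of $T$ at input log-odds $x>0$.

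**Proposition 3.5.** *Let $L=2$. For every $T\in\mathcal N$, the function $\phi_T(x)$ is non-decreasing and $\phi_T(x)/x$ is non-increasing. Conversely, every non-negative, non-decreasing concave function on $(0,\infty)$ is a locally uniform limit of functions $\phi_T$ with $T\in\mathcal N_4$.*

*Proof.* See Appendix D. ∎

A binary network thus never gives a more confident input a lower effective temperature, and Theorems 3.2 and 3.3 fail. Depth also adds little. The concave function $\inf_{t>0}\phi_T(t)(1+x/t)$ lies between $\phi_T$ and $2\phi_T$. So limits of depth-four networks reproduce the log-odds of any network within a factor of two.

### 3.4. Removing the Obstruction by One More Map

Zhang et al. (2020, Def. 3.1) consider the accuracy-preserving maps $T_g(z)=(g(z_1),\dots,g(z_L))/\sum_lg(z_l)$, with $g$ non-negative and strictly increasing. A single one of them supplies everything that TS lacks.

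**Proposition 3.6.** *Let $L\ge3$ and let such a $g$ be continuous. Suppose that $\psi(t)=\log g(e^t)$ is $C^2$ near $-\log L$ and that $\psi''(-\log L)<0$. Then ensembles and compositions of TS and $T_g$ approximate, uniformly on any compact $D\subset\mathcal O$, every continuous $F:D\to\Delta_+$ with $F_1\ge\dots\ge F_L$.*

*Proof.* See Appendix E. ∎

The parameter-free choice $g(s)=s/(1+s)$ works for every $L\ge3$.

## 4. Evaluating Data-Efficiency

A network of fixed depth may have arbitrarily many parameters, so counting them says nothing about data-efficiency. What matters is how finely the network can distinguish inputs. For $L\ge3$ put
$$\lambda=\frac{L\log(L-1)}{2(L-2)},\qquad \Lambda=1+2\log L .$$
Then $1<\lambda<\Lambda$, and both are of order $\log L$.

### 4.1. Depth and Resolution

**Theorem 4.1.** *Let $L\ge3$ and let $D\subset\mathcal O$ be compact. There is $C=C(L,D)$ such that the following hold for all $\delta\in(0,1)$, $\varepsilon\in(0,1/4]$ and $B\ge1$.*

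*(a) Every $T\in\mathcal N_k$ satisfies $\rho(T(z),T(z'))\le\Lambda^k\rho(z,z')$ on $\mathcal O$.*

*(b) Let $E\subset D$ have pairwise $\rho$-distances at least $\delta$. For $z\in E$, prescribe $F(z)\in K(z)$ with $\|\operatorname{gap}F(z)\|_\infty\le B$. Some network $T$ of depth at most*
$$\frac{\log(1/\delta)}{\log\lambda}+C\log\frac B\varepsilon$$
*satisfies $\|\operatorname{gap}T(z)-\operatorname{gap}F(z)\|_\infty\le\varepsilon$ on $E$.*

*(c) If two points of $E$ are at distance $\delta$, some such $F$ requires depth at least $\log(1/\delta)/\log\Lambda$.*

*(d) If $D$ is infinite, then for every $k$ some member of $\mathcal N_{k+1}$ is not a uniform limit on $D$ of members of $\mathcal N_k$.*

*Proof.* See Appendix F. ∎

The depth in (b) does not depend on the number of points. The coefficients of $\log(1/\delta)$ in (b) and (c) have ratio tending to one as $L\to\infty$.

### 4.2. Sample Complexity Independent of Ensemble Size

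Let $n_k(\varepsilon)$ be the least $n\ge1$ for which some rule, given $n$ i.i.d. calibration pairs, returns a map $\widehat T$ with
$$\mathbb E\,\mathcal R(\widehat T)\le\inf_{T\in\mathcal N_k}\mathcal R(T)+\varepsilon$$
for every distribution of $(Z,Y)$ with $Z\in D$. The map $\widehat T$ need not be a network.

**Theorem 4.2.** *Let $L\ge3$, let $D\subset\mathcal O$ be compact with non-empty interior in the simplex, and let $0<\varepsilon\le1/100$. There are $c,C>0$, depending only on $L,D,\varepsilon$, such that*
$$c\,\lambda^{(L-1)k}\le n_k(\varepsilon)\le C\,\Lambda^{(L-1)k}\qquad\text{for all }k.$$
*For $L=2$, $O(\varepsilon^{-2})$ samples suffice to compete with all of $\mathcal N$, with no compactness assumption. Both upper bounds are attained by rules that return a member of the class concerned, and hence preserve accuracy.*

*Proof.* See Appendix G. ∎

The two strategies therefore have very different costs. At fixed depth, ensembles of unlimited size can be learned from a bounded amount of data. Repeated composition makes the requirement grow exponentially, for every learning rule.

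## 5. Examples

Throughout this section, $L\ge3$.

**Input-dependent temperatures.** Let $\beta:D\to(0,\infty)$ be continuous and $F(z)=S_{\beta(z)}(z)$, in the spirit of Tomani et al. (2022). All $b_i$ equal $\beta(z)$, so $F$ is a uniform limit of networks. In particular, one network can send $z$ almost to a one-hot vector and the sharper prediction $S_2(z)$ almost to the uniform vector.

**Label smoothing.** Consider a classifier that attains the population optimum of cross-entropy with label smoothing $\alpha\in(0,1)$ (Szegedy et al., 2016). Assume that the true class probabilities are positive and distinct. Its canonical calibration function is
$$\pi(z)=\frac{z-(\alpha/L)(1,\dots,1)}{1-\alpha}.$$
The function $t\mapsto\log(e^t-\alpha/L)$ is strictly concave, so $b_1<\dots<b_m$ at every input. For example, $\alpha=0.3$ and $\pi=(0.6,0.39,0.01)$ give $z=(0.52,0.373,0.107)$ and $b\approx(1.30,2.93)$. The last term in Corollary 3.4 is therefore positive. Although ETS can add label smoothing, no temperature network can remove it, even approximately.

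**Calibration gain.** Zhang et al. (2020, Prop. 4.2) use the injectivity of $T_g$ to show that its reduction in squared loss equals its reduction in $\mathrm{ECE}^2$. Here the $\mathrm{ECE}^2$ of a prediction $Z$ is $\mathbb E\|Z-\mathbb E[Y\mid Z]\|_2^2$. This identity does not extend to networks.

Indeed, let $z'=S_2(z)$, so that $K(z')=K(z)$. The set $\{T(z)-T(z'):T\in\mathcal N\}$ is convex. By Theorem 3.3, its closure contains $K(z)-K(z)$, a neighborhood of $0$ in the zero-sum hyperplane. A convex set contains the relative interior of its closure, so some network has $T(z)=T(z')$. Let $Z$ be uniform on $\{z,z'\}$, with conditional label means $q\ne q'$. This network reduces $\mathrm{ECE}^2$ by $\|q-q'\|_2^2/4$ more than it reduces the squared loss.

## 6. Conclusion

For three or more classes, ensembles and compositions of TS approximate exactly the maps whose temperatures are non-decreasing down the ranking. They gain arbitrary input dependence through depth, at an exponential cost in data. When the required correction violates the ordering, more temperatures cannot remove the error, and one map of a different kind is enough.

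These are results on approximation and sample size. The constructions use extreme temperatures and weights, and we make no claim about fitting them efficiently. We have not determined the exact closure for $L=2$, or the exact growth rate between $\lambda$ and $\Lambda$.

## A. Proof of Proposition 3.1: Admissibility

Fix $z\in\mathcal O$. For $2\le i\le m$, define $\vartheta_i\in(0,1)$ by
$$\vartheta_i\log(z_{i-1}/z_i)=(1-\vartheta_i)\log(z_i/z_{i+1}).$$
Multiplying $b_{i-1}\ge b_i$ by this positive number shows that it is equivalent to
$$p_i\le p_{i-1}^{\vartheta_i}\,p_{i+1}^{1-\vartheta_i}.$$
The right side is concave in $p$, and $b_m\ge0$ is the linear condition $p_m\ge p_L$. Hence $K(z)$ is convex and closed in $\Delta_+$. It contains $z$. It is invariant under $S_\beta$, since $b(z,S_\beta(p))=\beta\,b(z,p)$. Induction on depth finishes the proof. ∎

## B. Proofs of Theorems 3.2 and 3.3: Decoupling and Closure

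**Gap coordinates.** The inverse of $\operatorname{gap}:\Delta_+\to\mathbb R^m$ is
$$P(u)=\frac{(1,e^{-u_1},\dots,e^{-u_m})}{G(u)},\qquad G(u)=1+\sum_{i=1}^me^{-u_i}.$$
We identify $\mathcal O$ with $\Omega=\{x:0<x_1<\dots<x_m\}$, and $D$ with a compact subset of $\Omega$. A map $T$ is represented by $u^T=\operatorname{gap}\circ T\circ P$, so that $u^{S_\beta\circ T}=\beta u^T$. Inequalities, minima and scalar functions act on vectors coordinatewise. We write $\mathbf 1=(1,\dots,1)\in\mathbb R^m$ and $\iota(x)=x$.

With $u_0=x_0=0$ we have
$$b_i(P(x),P(u))=\frac{u_i-u_{i-1}}{x_i-x_{i-1}}.\tag{1}$$
An ensemble $v=\operatorname{gap}\big(\sum_jw_jP(u^j)\big)$ satisfies
$$e^{-v_i}=\sum_j\alpha_je^{-u^j_i},\qquad\alpha_j=\frac{w_j/G(u^j)}{\sum_lw_l/G(u^l)}.\tag{2}$$

Let $\mathcal U_k$ be the uniform closure on $D$ of $\{\beta u^T:\beta>0,\ T\in\mathcal N_k\}$. These sets are nested and closed under non-negative scaling, and $\iota\in\mathcal U_0$. Each $u\in\mathcal U_k$ is continuous, satisfies $0\le u_1\le\dots\le u_m$, and is a uniform limit of functions $u^T$ with $T\in\mathcal N_{k+1}$. By Definition 2.1 and continuity, an ensemble of members of $\mathcal U_k$ belongs to $\mathcal U_{k+1}$.

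### B.1. Operations That Cost One Layer

**Lemma B.1.** *Let $L\ge2$ and $u,u^1,\dots,u^n\in\mathcal U_k$. Then $\mathcal U_{k+1}$ contains*
$$\sum_ju^j,\qquad\min_ju^j,\qquad\frac{\mathbf 1-e^{-u}}{G(u)},\qquad u+\log(1+G(u))\,\mathbf 1 .$$
*In particular, $\mathbf 1\in\mathcal U_1$.*

*Proof.* All limits below are uniform on $D$.

Since $P$ and $\operatorname{gap}$ are smooth and mutually inverse,
$$\operatorname{gap}\Big(\frac1n\sum_jP(su^j)\Big)=\frac sn\sum_ju^j+O(s^2).$$
Multiply by $n/s$ and let $s\to0$ to get the sum.

In the equally weighted ensemble of the $\beta u^j$, the bounds $1\le G\le L$ give $\alpha_j\ge1/(nL)$. By (2), this ensemble lies between $\beta\min_ju^j$ and $\beta\min_ju^j+\log(nL)\mathbf 1$. Divide by $\beta$ and let $\beta\to\infty$ to get the minimum.

For the third function, rescale
$$\operatorname{gap}\big((1-s)P(0)+sP(u)\big)=sL\,\frac{\mathbf 1-e^{-u}}{G(u)}+O(s^2).$$

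Finally, $P(\beta\iota)\to(1,0,\dots,0)$ as $\beta\to\infty$. Hence
$$\operatorname{gap}\big(\tfrac12P(u)+\tfrac12P(\beta\iota)\big)\to u+\log(1+G(u))\mathbf 1.$$
Taking $u=0$ and rescaling gives $\mathbf 1\in\mathcal U_1$. ∎

**Lemma B.2 (One input).** *If $x\in D$ and $p\in K(P(x))$, some $v\in\mathcal U_3$ has $v(x)=\operatorname{gap}(p)$.*

*Proof.* Let $\phi$ interpolate $(0,0)$ and the points $(x_i,\operatorname{gap}(p)_i)$ piecewise linearly. By (1), $\phi$ is concave and non-decreasing. On $[0,x_m]$ it is therefore a minimum of finitely many functions $t\mapsto r_j+s_jt$ with $r_j,s_j\ge0$. Take $v=\min_j(r_j\mathbf 1+s_j\iota)$. ∎

### B.2. Threshold and Negation

For the rest of Appendix B, let $L\ge3$. Constants depend only on $L$ and $D$. Put
$$a=\log m>0,\qquad\kappa=\frac{2m\log m}{m-1},\qquad\theta=\frac a{a+\log3},$$
$$A(u)=\kappa\,\frac{\mathbf 1-e^{-u}}{G(u)},\qquad H(u)=\theta\big(u+\log(1+G(u))\mathbf 1\big).$$
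Both maps send $\mathcal U_k$ into $\mathcal U_{k+1}$. Both fix $a\mathbf 1$, because $G(a\mathbf 1)=2$. In probability coordinates, $A$ is $p\mapsto\operatorname{softmax}(\kappa p)$, and $\kappa$ is the critical inverse temperature of the mean-field Potts model.

The partial derivatives
$$\frac{\partial A_i}{\partial u_j}=\kappa\left[\frac{1_{\{i=j\}}e^{-u_i}}{G}+\frac{(1-e^{-u_i})e^{-u_j}}{G^2}\right]\tag{3}$$
are non-negative on $[0,\infty)^m$ and positive on $(0,\infty)^m$. Also $A(t\mathbf 1)=h(t)\mathbf 1$, where
$$h(t)=\frac{\kappa(1-e^{-t})}{1+me^{-t}},\qquad h'(t)=\frac{\kappa Le^{-t}}{(1+me^{-t})^2}.$$
The function $y/(1+my)^2$ is strictly decreasing for $y\ge1/m$, so $h$ is strictly convex on $[0,a]$. Since $h(0)=0$ and $h(a)=a$, we obtain
$$0<h(t)<t\quad(0<t<a),\qquad h'(a)=\frac{\kappa L}{4m}=\lambda>1.$$

**Lemma B.3 (Threshold).** *Let $k\ge1$, $v\in\mathcal U_k$, $t>0$, $\eta\in(0,1)$ and $\varepsilon\in(0,1/2]$. There is $u\in\mathcal U_{k'}$, with $k'\le k+\log_\lambda(1/\eta)+C\log(1/\varepsilon)$, such that*
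$$u=\mathbf 1\ \text{ wherever }v_1\ge t,\qquad u\le\varepsilon\mathbf 1\ \text{ wherever }v_1\le(1-\eta)t.$$

*Proof.* Let $\tilde v=\min(av/t,a\mathbf 1)$. Where $v_1\ge t$ we have $\tilde v=a\mathbf 1$, since $v_1$ is the smallest coordinate. Iterating $A$ leaves this value fixed.

Where $v_1\le(1-\eta)t$, we have $G(\tilde v)\ge2+(e^{\eta a}-1)/m\ge2+\eta a/m$. Consequently
$$A(\tilde v)\le\frac{2a}{2+\eta a/m}\mathbf 1\le(a-\tau_0)\mathbf 1,\qquad\tau_0=\frac{\eta a^2}{3m}\in(0,a).$$
Define $\tau_{n+1}=a-h(a-\tau_n)\in(0,a)$. By (3), $A^{n+1}(\tilde v)\le(a-\tau_n)\mathbf 1$ at these points.

Since $a-h(a-\tau)=\lambda\tau+O(\tau^2)$, the function $1/(a-h(a-\tau))-1/(\lambda\tau)$ is bounded on $(0,a]$ by some $C_0>0$. Thus $1/\tau_{n+1}\le1/(\lambda\tau_n)+C_0$, and
$$\frac1{\tau_n}\le\frac{\lambda^{-n}}{\tau_0}+\frac{C_0\lambda}{\lambda-1}.$$
For $n=\lceil\log_\lambda(1/\eta)\rceil$, this gives $\tau_n\ge c_0$, with $c_0\in(0,a)$ independent of $\eta$.

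By convexity, $h(s)\le qs$ on $[0,a-c_0]$, where $q=h(a-c_0)/(a-c_0)<1$. Another $\lceil\log(1/\varepsilon)/\log(1/q)\rceil$ iterations therefore bring the value below $\varepsilon a\mathbf 1$. Divide the last iterate by $a$. Additive constants in the depth are absorbed because $\varepsilon\le1/2$. ∎

**Lemma B.4 (Negation).** *There is $\varepsilon_1\in(0,1)$ with the following property. For $k\ge1$, $u\in\mathcal U_k$ and $\varepsilon\in(0,1/2]$, there is $u'\in\mathcal U_{k'}$, with $k'\le k+C\log(1/\varepsilon)$, such that*
$$u'=\mathbf 1\ \text{ wherever }u\le\varepsilon_1\mathbf 1,\qquad u'\le\varepsilon\mathbf 1\ \text{ wherever }u=\mathbf 1.$$

*Proof.* Write $\langle\xi\rangle=\frac1m\sum_i\xi_i$. The derivative of $H$ at $a\mathbf 1$ is $\xi\mapsto\theta(\xi-\frac13\langle\xi\rangle\mathbf 1)$. It multiplies mean-zero vectors by $\theta$, and $\mathbf 1$ by $2\theta/3$. For fixed $N$, uniformly in $x\in D$,
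$$\big[H^N(a\mathbf 1+sx)\big]_1=a+s\theta^N\Big(x_1-\langle x\rangle+(2/3)^N\langle x\rangle\Big)+O(s^2).$$
Since $m\ge2$ and $D\subset\Omega$ is compact, $\langle x\rangle-x_1$ has a positive minimum on $D$. Fix $N$ so that the coefficient of $s$ is negative throughout $D$. Then fix $s>0$ and $\zeta\in(0,a/2)$ such that
$$sx\le\mathbf 1,\qquad[H^N(a\mathbf 1+sx)]_1\le a-2\zeta\qquad(x\in D).$$
By continuity, choose $\varepsilon_1$ so that $[H^N(a\mathbf 1+\xi)]_1\ge a-\zeta$ whenever $0\le\xi\le\varepsilon_1\mathbf 1$.

Now set
$$v=H^N\big(a\mathbf 1+\min(s\iota,u)\big)\in\mathcal U_{k+N+2}.$$
Where $u\le\varepsilon_1\mathbf 1$, we have $v_1\ge a-\zeta$. Where $u=\mathbf 1$, we have $v_1\le a-2\zeta\le(1-\zeta/a)(a-\zeta)$. Apply Lemma B.3 with $t=a-\zeta$ and $\eta=\zeta/a$. ∎

### B.3. Isolating One Input

**Lemma B.5 (Separation).** *There is $c\in(0,1)$ such that the following holds. If $x,y\in D$ and $\rho(x,y)\ge\delta>0$, then, after possibly exchanging $x$ and $y$, some $v\in\mathcal U_3$ satisfies $0<v_1(x)\le(1-c\delta)v_1(y)$.*

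*Proof.* Choose $0<r<r'$ with $D\subset[r,r']^m$. Then $\|x-y\|_\infty\ge r\delta$. By (3), the partial derivatives of $A_1$ on this box lie in an interval $[c_1,C_1]$ with $c_1>0$.

Put $\gamma=c_1/(2mC_1)$. Choose $i$ maximizing $\gamma^i|x_i-y_i|$, and name the points so that $\sigma=y_i-x_i>0$. Then
$$\sigma\ge\gamma^mr\delta,\qquad|x_j-y_j|\le\gamma\sigma\quad(j<i).$$
Let $\tilde v=\min(\iota,y_i\mathbf 1)\in\mathcal U_2$, which takes values in $[r,r']^m$. The $j$-th coordinate of $\tilde v(y)-\tilde v(x)$ equals $\sigma$ for $j=i$, is non-negative for $j>i$, and is at least $-\gamma\sigma$ for $j<i$. For $v=A(\tilde v)$, the mean value theorem gives
$$v_1(y)-v_1(x)\ge c_1\sigma-mC_1\gamma\sigma=c_1\sigma/2.$$
The claim follows because $0<v_1\le\kappa$. ∎

**Lemma B.6 (Isolation).** *Let $x\in D$, $\delta\in(0,1)$ and $\varepsilon\in(0,1/2]$. There is $W\in\mathcal U_k$, with $k\le\log_\lambda(1/\delta)+C\log(1/\varepsilon)$, such that $W(x)\le\varepsilon\mathbf 1$ and $W(y)=\mathbf 1$ for all $y\in D$ with $\rho(x,y)\ge\delta$.*

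*Proof.* Let $D'=\{y\in D:\rho(x,y)\ge\delta\}$. If $D'$ is empty, take $W=0$.

For $y\in D'$, Lemmas B.5 and B.3 give a function equal to $\mathbf 1$ at one of $x,y$ and at most $(\varepsilon_1/2)\mathbf 1$ at the other. Applying Lemma B.4 if necessary, we obtain $u^y$ with
$$u^y(x)=\mathbf 1,\qquad u^y(y)\le(\varepsilon_1/2)\mathbf 1.$$
All these functions lie in one $\mathcal U_{k_0}$ with $k_0\le\log_\lambda(1/\delta)+C$.

Each $u^y$ is at most $\varepsilon_1\mathbf 1$ on a neighborhood of $y$. Finitely many such neighborhoods cover the compact set $D'$. The minimum of the corresponding functions lies in $\mathcal U_{k_0+1}$, equals $\mathbf 1$ at $x$, and is at most $\varepsilon_1\mathbf 1$ on $D'$. Apply Lemma B.4 to this minimum. ∎

### B.4. Patching

*Proof of Theorem 3.2.* Necessity is immediate. For sufficiency, let $\mathcal V$ be the uniform closure on $D$ of $\{u^T:T\in\mathcal M\}$. Its members are continuous and non-negative, and it contains every $\mathcal U_k$. It is closed under positive scaling and ensembles. The proof of Lemma B.1 therefore shows that it is closed under sums and minima.

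Let $f=\operatorname{gap}\circ F\circ P$. Choose $B\ge1$ with $f\le B\mathbf 1$, and let $\varepsilon\in(0,1/2]$. For each $x\in D$, the hypothesis gives $v^x\in\mathcal V$ with $\|v^x(x)-f(x)\|_\infty<\varepsilon$. By continuity, $\|v^x-f\|_\infty<\varepsilon$ on an open $\rho$-ball in $D$ about $x$, of some radius $\delta_x\in(0,1)$.

Take $W^x$ from Lemma B.6 with radius $\delta_x$ and accuracy $\varepsilon/B$, and put $f^x=v^x+BW^x\in\mathcal V$. Inside the ball, $f^x\ge v^x\ge f-\varepsilon\mathbf 1$. Outside it, $f^x\ge B\mathbf 1\ge f$. Moreover, $f^x<f+2\varepsilon\mathbf 1$ at $x$, and hence on a neighborhood of $x$.

Cover $D$ by finitely many of these neighborhoods. The minimum of the corresponding $f^x$ belongs to $\mathcal V$ and lies between $f-\varepsilon\mathbf 1$ and $f+2\varepsilon\mathbf 1$. Thus $f\in\mathcal V$. Applying the Lipschitz map $P$ finishes the proof. ∎

*Proof of Theorem 3.3.* By Appendix A and Lemma B.2, the closure of $\{T(z):T\in\mathcal N\}$ in $\Delta_+$ is $K(z)$. Apply Theorem 3.2 with $\mathcal M=\mathcal N$. ∎

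## C. Proof of Corollary 3.4: Best Attainable Gain

Networks commute with permutations, so
$$\mathcal R(T)=\mathbb E\|\bar Y-\bar\pi(\bar Z)\|_2^2+\mathbb E\|T(\bar Z)-\bar\pi(\bar Z)\|_2^2.$$
By Proposition 3.1, the second term is at least $I=\mathbb E\operatorname{dist}^2(\bar\pi(\bar Z),K(\bar Z))$. It remains to approach $I$.

Let $Q(z,b)$ be the output with rank-wise inverse temperatures $b$. It is jointly continuous. Enumerate the rational points $b^{(1)},b^{(2)},\dots$ of the cone $\{b_1\ge\dots\ge b_m\ge0\}$. Then
$$\operatorname{dist}^2(\bar\pi(z),K(z))=\inf_n\|\bar\pi(z)-Q(z,b^{(n)})\|_2^2.$$
Let $n(z)$ be the first index that comes within $\varepsilon$ of this infimum. It is a measurable function of $z$.

By inner regularity, finitely many level sets of $n(\cdot)$ contain compact subsets whose union $D$ has probability at least $1-\varepsilon$. These subsets are disjoint, so $F(z)=Q(z,b^{(n(z))})$ is continuous on $D$. Theorem 3.3 approximates $F$ uniformly there. Outside $D$, squared distances between probability vectors are at most $2$. The infimum over $\mathcal N$ of the second term is therefore at most $I+3\varepsilon$. ∎

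## D. Proof of Proposition 3.5: Two Classes

We show by induction on depth that $0\le x\phi_T'(x)\le\phi_T(x)$. This holds for the identity and is preserved by TS, which multiplies $\phi_T$ by a positive constant. In terms of the top probability $p=1/(1+e^{-\phi_T})$, the condition reads
$$0\le xp'(x)\le J(p(x)),\qquad J(p)=p(1-p)\log\frac p{1-p}.$$
On $[1/2,1)$,
$$J''(p)=-2\log\frac p{1-p}+\frac{1-2p}{p(1-p)}\le0.$$
By Jensen's inequality, ensembles also preserve the condition. This proves both monotonicity claims.

For the converse, a non-negative, non-decreasing concave function is, on each compact interval, a uniform limit of finite minima of its supporting lines. These lines have non-negative slopes and intercepts. By Lemma B.1 the function belongs to $\mathcal U_3$, so it is a uniform limit of functions $\phi_T$ with $T\in\mathcal N_4$. ∎

## E. Proof of Proposition 3.6: One Additional Map

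Let $\mathcal M$ be the class generated by TS and $T_g$. Fix $z\in\mathcal O$, and let $\Gamma\subset\overline\Omega$ be the closure of $\{\operatorname{gap}T(z):T\in\mathcal M\}$. By Theorem 3.2 it suffices to prove $\Gamma=\overline\Omega$.

Scaling and the sum construction of Lemma B.1 show that $\Gamma$ is a closed convex cone. It is invariant under $u^T$ for each $T\in\mathcal M$, because these maps are continuous on $\mathbb R^m$.

We claim that every $u\in\Gamma\cap\Omega$ is interior to $\Gamma$. Otherwise there is a non-zero linear functional $\ell$ with $\ell\ge0$ on $\Gamma$ and $\ell(u)=0$.

By Lemma B.2, $\phi(u)\in\Gamma$ for every piecewise linear, concave, non-decreasing $\phi$ with $\phi(0)=0$. Adding a multiple of the identity to $\phi$ does not change $\ell(\phi(u))$. Hence $\ell(\phi(u))\ge0$ for every piecewise linear concave $\phi$ with $\phi(0)=0$, monotone or not.

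Next put $t_s=-\log G(su)$, which tends to $-\log L$ as $s\downarrow0$. The cone $\Gamma$ contains
$$u^{T_g}(su)=\psi(t_s)\mathbf 1-\psi(t_s\mathbf 1-su)=s\psi'(t_s)u-\tfrac12s^2\psi''(t_s)u^2+o(s^2).$$
Apply $\ell$, divide by $s^2$ and let $s\to0$. Since $\psi''(-\log L)<0$, we get $\ell(u^2)\ge0$.

Now let $\xi\in\mathbb R^m$ be arbitrary. For large $M$, the piecewise linear interpolant $\phi$ of $(0,0)$ and the points $(u_i,\xi_i-Mu_i^2)$ is concave. Thus $\ell(\xi)=\ell(\phi(u))+M\ell(u^2)\ge0$. This forces $\ell=0$, a contradiction.

So $\Gamma\cap\Omega$ is non-empty, open and closed in the connected set $\Omega$. It follows that $\Gamma=\overline\Omega$. ∎

## F. Proof of Theorem 4.1: Depth and Resolution

**Part (a).** Two gap vectors at $\rho$-distance at most $r$ are joined by their coordinatewise geometric interpolation $u(t)$, $t\in[0,1]$, which satisfies $|\dot u_i|\le ru_i$. Write $p=P(u)$. Since $u_i\le\log(1/p_{i+1})$ and entropy is at most $\log L$,
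$$\sum_ip_{i+1}|\dot u_i|\le r\log L.\tag{4}$$

Let the components $u^j$ of an ensemble $v$ move along such paths, and put $s_j=-\frac d{dt}\log G(u^j)$. By (4), $|s_j|\le r\log L$. Fix $i$. By (2), the numbers $\alpha'_j=\alpha_je^{v_i-u^j_i}$ sum to one, and differentiation gives
$$\dot v_i=\sum_j\alpha'_j\dot u^j_i+\sum_j(\alpha_j-\alpha'_j)s_j.$$
Jensen's inequality gives $\sum_j\alpha'_ju^j_i\le\log\sum_j\alpha'_je^{u_i^j}=v_i$. Also $\alpha_j\ge e^{-v_i}\alpha'_j$, so
$$\sum_j|\alpha_j-\alpha'_j|=2\sum_j(\alpha'_j-\alpha_j)_+\le2(1-e^{-v_i})\le2v_i.$$
Therefore $|\dot v_i|\le\Lambda rv_i$. Integrating, the endpoints of $v$ are at distance at most $\Lambda r$, whatever the number of components. TS is an isometry, so (a) follows by induction.

**Part (b).** The set $E$ is finite by compactness. Write $f=\operatorname{gap}\circ F\circ P$. For $x\in E$, take $v^x\in\mathcal U_3$ with $v^x(x)=f(x)$ from Lemma B.2. Take $W^x$ from Lemma B.6 with radius $\delta$ and accuracy $\varepsilon/(2B)$. Set
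$$u=\min_{x\in E}(v^x+BW^x).$$
At $y\in E$, the term $x=y$ lies between $f(y)$ and $f(y)+(\varepsilon/2)\mathbf 1$. All other terms are at least $B\mathbf 1\ge f(y)$. Hence $\|u-f\|_\infty\le\varepsilon/2$ on $E$. The sum and the minimum cost two layers. One further layer gives an actual network within $\varepsilon/2$ of $u$.

**Part (c).** Prescribe the admissible gap vector $\mathbf 1$ at one of the two points and $0$ at all other points of $E$. Accuracy $1/4$ forces the two outputs to be at $\rho$-distance at least $\log3>1$. By (a), $\Lambda^k\delta\ge1$.

**Part (d).** Suppose that $\mathcal N_{k+1}$ lies in the uniform closure of $\mathcal N_k$ on $D$. By Definition 2.1, continuity and induction, so does all of $\mathcal N$. By (b) with $\varepsilon=1/8$, depth $k$ then solves every two-point problem in (c) to accuracy $1/4$. An infinite compact set contains arbitrarily close pairs, which contradicts (c). ∎

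## G. Proof of Theorem 4.2: Sample Complexity

We use three standard facts (Shalev-Shwartz & Ben-David, 2014, Ch. 26):

- The expected excess risk of an $\eta$-approximate empirical risk minimizer is at most $\eta$ plus twice the expected Rademacher complexity of the loss class.
- For $N$ functions with values in $[0,2]$, this complexity is at most $2\sqrt{2\log N/n}$.
- Composing with $b$-Lipschitz scalar functions multiplies Rademacher complexity by at most $b$.

**Upper bound for $L\ge3$.** Along the paths of Appendix F, (4) gives $\|\dot p\|_1\le2r\log L$. So every $T\in\mathcal N_k$ satisfies
$$\|T(z)-T(z')\|_2\le2(\log L)\Lambda^k\rho(z,z').$$
In the coordinates $\log x_i$, the metric $\rho$ is the sup-norm on $\mathbb R^m$. Hence $D$ has a net of radius $\varepsilon/(72\Lambda^k\log L)$ with $O(\Lambda^{mk})$ points. Partition the simplex into finitely many cells of diameter at most $\varepsilon/18$.

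Two networks whose values fall in the same cells at all net points differ by at most $\varepsilon/9$ on $D$. The squared loss is $3$-Lipschitz on the simplex, so their risks differ by at most $\varepsilon/3$. Keep one network for each pattern of cells that occurs. This gives a finite subclass of log-cardinality $O(\Lambda^{mk})$. Empirical risk minimization over it has expected excess risk at most $\varepsilon$ once $n\ge C\Lambda^{mk}$.

**Lower bound for $L\ge3$.** Let
$$q^0=\Big(\frac1L,\dots,\frac1L\Big),\qquad q^1=\Big(\frac23,\frac1{3m},\dots,\frac1{3m}\Big).$$
Both are admissible at every input, and $\|q^1-q^0\|_2\ge1/3$.

Apply Theorem 4.1(b) with $B=\log(2m)$ and a fixed gap accuracy that guarantees Euclidean error at most $1/20$. For large $k$, depth $k$ suffices at separation $\delta=C'\lambda^{-k}$. Since $D$ has interior points, it contains a $\delta$-separated set $E$ with $|E|\ge c'\lambda^{mk}$. Thus every function $\pi:E\to\{q^0,q^1\}$ is within $1/20$ on $E$ of a member of $\mathcal N_k$.

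Let $Z$ be uniform on $E$. Choose the values of $\pi$ by independent fair coin flips, and let $\mathbb E[Y\mid Z]=\pi(Z)$. If $n\le|E|/2$, at least half of $E$ is absent from the sample. At each absent point, $\pi(z)$ remains uniform on $\{q^0,q^1\}$ given the sample. Any prediction there has expected squared distance at least $\|q^1-q^0\|_2^2/4\ge1/36$ from it. Averaged over $\pi$, every rule therefore has
$$\mathbb E\Big[\mathcal R(\widehat T)-\inf_{\mathcal N_k}\mathcal R\Big]\ge\frac1{72}-\frac1{400}>\frac1{100}.$$
So $n_k(\varepsilon)>|E|/2$ for large $k$. Decreasing $c$ covers the remaining values of $k$.

**Upper bound for $L=2$.** Sort each pair as in Sec. 3.2. By Proposition 3.5, $T_1$ is a non-decreasing $[0,1]$-valued function of $z_1$. On any sample, such a function is a convex combination of indicators of upper half-lines, including the empty one. Its class therefore has Rademacher complexity at most $1/n$ times the expected maximum of a simple random walk of length $n$. By Doob's inequality this is at most $2/\sqrt n$.

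The loss $2(T_1-Y_1)^2$ is $4$-Lipschitz in $T_1$. An $(\varepsilon/2)$-approximate empirical risk minimizer over $\mathcal N$ thus has expected excess risk at most $\varepsilon/2+16/\sqrt n$. This is at most $\varepsilon$ for $n\ge1024/\varepsilon^2$. ∎
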